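\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sign}{\operatorname{sign}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{The Onset of Spurious Memories in Multilayer Hetero-Associative Exponential Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The hetero-associative network of Agliari, Barra, Ladiana and Lepre couples $L$ layers of $N$ binary neurons through an exponential of products of overlaps, and stores exponentially many patterns. We ask how many patterns it can store before it acquires any other local minimum. For $L\ge3$ the energy obeys a discrete maximum principle: for every dataset, every local minimum that is not orthogonal to all the data differs from a memory in at most a fraction $d_L\sim e^{-2(L-1)}$ of the neurons, and $d_L$ is optimal. For $P=e^{\alpha N}$ random patterns we find the exact onset $\alpha_L$. Below it there is no spurious minimum, whether mixed, chimeric or glassy. Just above it there are $2^{LN-o(N)}$. At $L=3$ the onset is $\alpha_3=1.7709$, against a storage rate of $2.0784$. The two-layer network is marginal for the maximum principle, and its onset is not exponential: it occurs at $\log P\asymp(N^2\log N)^{1/3}$.
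\end{abstract}
\end{frontmatter}

\section{Introduction}

Writing patterns into an energy function usually writes other minima with them. In Hopfield's model~\cite{Hop} three patterns already produce stable mixtures~\cite{AGS}, and at extensive load the metastable states are exponentially many~\cite{Gar}. Unlearning~\cite{HFP} and its multilayer descendants~\cite{Dream} were devised to weaken these states. Exponential interactions raise the storage capacity to $e^{cN}$~\cite{Dem,LM,Alb}, but a capacity theorem does not say what else has been stored.

Agliari, Barra, Ladiana and Lepre~\cite{ABLL} recently carried the exponential construction over to hetero-association. Their network has $L$ layers, and each pattern contributes the exponential of a sum of products of overlaps, one product for each pair of layers. A signal-to-noise analysis gives a capacity $e^{N\rho_L}$, by one formula for all $L\ge2$. They leave open whether there are \emph{chimeric} fixed points, in which different layers retrieve different patterns.

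\paragraph{The gap: storing the memories, and storing nothing else}
Chimeras are only one kind of unwanted state. We ask about all kinds at once: \emph{up to what load is every local minimum a memory, and how does that load depend on the number of layers?} This concerns all $2^{LN}$ configurations, so it cannot be answered by testing a list of candidates.

The closest results we know are of three types. Gayrard~\cite{Gay} constructs finite mixtures for single-layer models, including the exponential one, and conjectures that they exhaust the local minima at suitable loads (see Remark~\ref{rem:gay}). For the projection rule, Xie~\cite{Xie}, completing a line of work begun by Odlyzko~\cite{Odl}, proves that $N-1$ random patterns create no spurious \emph{global} minimum. In continuous space, Bachmann, Cooper, Dembo and Zeitouni~\cite{BCDZ,DZ} design Coulomb-type energies in which the maximum principle forbids spurious minima. We borrow their idea. We know of no earlier determination of the onset of spurious local minima in a binary exponential network.

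\paragraph{This paper}
We prove three results.
\begin{enumerate}
\item For $L\ge3$, each term of the energy of~\cite{ABLL} satisfies a maximum principle outside a small Hamming ball around its pattern and the reversed pattern. Local minima are confined to these balls, whatever the data (Theorem~\ref{thm:max}).
\item For $L\ge3$ and random data, the number of spurious minima jumps from zero to $2^{LN-o(N)}$ at an explicit exponential load (Theorem~\ref{thm:wide}). Below that load there are in particular no chimeras.
\item For $L=2$ the onset is at $\log P\asymp(N^2\log N)^{1/3}$, far below the storage capacity (Theorem~\ref{thm:two}).
\end{enumerate}

\paragraph{Outline and notation}
Section~\ref{sec:model} recalls the model and Section~\ref{sec:max} proves the maximum principle. Sections~\ref{sec:wide} and~\ref{sec:two} state the two thresholds and explain their origin. The proofs of the thresholds occupy the appendices. ``With high probability'' (w.h.p.) refers to $N\to\infty$ at fixed $L$. The letters $c,C$ denote positive constants independent of $N$ and $P$, and $\|\cdot\|$ is the Euclidean norm. We write $t_+=\max(t,0)$ and
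\[
I(t)=\tfrac{1+t}{2}\log(1+t)+\tfrac{1-t}{2}\log(1-t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)} .
\]

\section{The model}\label{sec:model}

A state is $\bm\sigma=(\sigma_i^a)\in\{\pm1\}^{LN}$, with layers $a\le L$ and sites $i\le N$. The patterns are $\bm\xi^\mu=(\xi_i^{\mu,a})\in\{\pm1\}^{LN}$, $\mu\le P$. They are called \emph{random} when all their entries are independent and uniform. Put
\[
x_{\mu i}^a=\xi_i^{\mu,a}\sigma_i^a,\qquad m_\mu^a=\frac1N\sum_ix_{\mu i}^a,\qquad \bm m_\mu=(m_\mu^1,\dots,m_\mu^L).
\]
For $\bm m\in[-1,1]^L$ let
\[
\bar m=\frac1L\sum_am^a,\qquad F^a=\sum_{b\ne a}m^b,\qquad Q(\bm m)=\sum_{a<b}m^am^b=\binom L2\bar m^2-\frac12\sum_a(m^a-\bar m)^2 .
\]
The energy of~\cite{ABLL} is
\begin{equation}\label{eq:H}
\mathcal H(\bm\sigma)=-Ne^{-N\binom L2}Z(\bm\sigma),\qquad Z=\sum_{\mu=1}^Pw_\mu,\qquad w_\mu=e^{NQ(\bm m_\mu)} .
\end{equation}

\paragraph{What counts as spurious}
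A state is \emph{stable} if no single flip lowers $\mathcal H$, and \emph{strictly stable} if every single flip raises it. Since $\mathcal H$ is even, the \emph{memories} are the states $\pm\bm\xi^\mu$. A state is \emph{null} if all its overlaps $m_\mu^a$ vanish. A null state has the same energy as each of its neighbours, so it is never strictly stable and no energy-lowering flip leads to it. A \emph{spurious state} is a stable state that is neither a memory nor null.

If there is no spurious state, then every maximal sequence of energy-lowering flips, from any non-null initial state, ends at a memory.

\section{Local margins and a maximum principle}\label{sec:max}

Flipping neuron $(i,a)$ multiplies $w_\mu$ by exactly $e^{-2x_{\mu i}^aF_\mu^a}$. The resulting decrease of $Z$ is the \emph{margin}
\begin{equation}\label{eq:G}
G_i^a=\sum_\mu A_\mu^a\bigl(x_{\mu i}^a-\tanh F_\mu^a\bigr),\qquad A_\mu^a=w_\mu\sinh 2F_\mu^a .
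\end{equation}
A state is stable when all its margins are non-negative. Their sum depends on the overlaps alone:
\begin{equation}\label{eq:Delta}
\Delta:=\frac1N\sum_{i,a}G_i^a=\sum_\mu w_\mu\Gamma(\bm m_\mu),\qquad
\Gamma(\bm m)=\sum_a\sinh(2F^a)\,(m^a-\tanh F^a).
\end{equation}
Thus $-N\Delta$ is the hypercube Laplacian of $Z$.

\paragraph{Two layers are marginal}
Near the origin $\Gamma(\bm m)=2\bm m^{\mathsf T}(\mathsf K-\mathsf K^2)\bm m+O(\|\bm m\|^4)$, where $\mathsf K$ is the adjacency matrix of the complete graph on the layers. Its eigenvalues are $L-1$ and $-1$. The quadratic form is therefore negative definite for $L\ge3$, and has a zero mode for $L=2$.

Let $r_L$ be the largest solution of
\begin{equation}\label{eq:r}
r=\tanh\bigl((L-1)r\bigr),\qquad\text{and put}\qquad d_L=\frac{1-r_L}{2}=\frac1{1+e^{2(L-1)r_L}} .
\end{equation}
Then $r_2=0$. For $L\ge3$ we have $r_L\ge r_3>0.95$, hence $d_L\le e^{-1.9(L-1)}$ and $Ld_L<0.07$.

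\begin{lemma}\label{lem:Gamma}
The function $\Gamma$ is even. If $\bar m\ge0$, $\bar F=(L-1)\bar m$ and $y_a=m^a-\bar m$, then
\begin{equation}\label{eq:Gamma}
\Gamma(\bm m)\le L\sinh(2\bar F)\,(\bar m-\tanh\bar F)-2\sum_ay_a^2\cosh(2\bar F-y_a).
\end{equation}
For $L\ge3$, define $s\ge0$ by $\binom L2s^2=Q(\bm m)_+$. If $s<r_L$ and $\bm m\ne0$, then $\Gamma(\bm m)<0$. If $s\ge r_L$, then $\Gamma(\bm m)\le L\sinh(2L-2)\,(s-r_L)$.
\end{lemma}

\begin{proof}
Evenness is immediate. Since $F^a=\bar F-y_a$ and $\sum_ay_a=0$,
\[
\Gamma=\sum_a\bigl[\bar m\sinh2F^a-\cosh2F^a+1\bigr]+\sum_ay_a\bigl[\sinh2F^a-\sinh2\bar F\bigr].
\]
The first bracket is concave in $F^a$, so Jensen's inequality gives the first term of~\eqref{eq:Gamma}. The second sum equals $-2\sum_ay_a\sinh(y_a)\cosh(2\bar F-y_a)$, which gives the second.

Let $L\ge3$. If $\bar m<r_L$, then $s\le\bar m<r_L$. Both terms of~\eqref{eq:Gamma} are non-positive, and both vanish only at $\bm m=0$. If $\bar m\ge r_L$, then $y_a\le0.05$, so $2\cosh(2\bar F-y_a)\ge\sinh2\bar F$. Also $\|\bm y\|^2\le L(1-\bar m^2)$, so $Q>0$ and
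\[
\bar m-s=\frac{\|\bm y\|^2}{L(L-1)(\bar m+s)}\le\frac{\|\bm y\|^2}{L}.
\]
As $\tanh\bar F\ge r_L$, we obtain $\Gamma\le L\sinh(2\bar F)(s-r_L)$. This gives both claims.
\end{proof}

\begin{theorem}[Arbitrary data]\label{thm:max}
Let $L\ge3$, and let $N$, $P$ and the patterns be arbitrary. Every non-null stable state has $Q(\bm m_\mu)\ge\binom L2r_L^2$ for some $\mu$, and so lies within Hamming distance $d_LLN$ of a memory. In particular, if $d_LLN<1$, no dataset has a spurious state.
\end{theorem}

\begin{proof}
If there were no such $\mu$, Lemma~\ref{lem:Gamma} and~\eqref{eq:Delta} would give $\Delta<0$, so some margin would be negative. The bound on $Q$ implies $|\bar m_\mu|\ge r_L$.
\end{proof}

\begin{remark}[The radius is optimal]
Take a vector in $\{\pm1\}^N$ with mean $m\in(r_L,1)$, and store its $N$ cyclic shifts, using the same shift in every layer. By~\eqref{eq:G}, every margin of the all-ones state is a positive multiple of $m-\tanh((L-1)m)>0$. So $d_L$ cannot be replaced by a smaller constant. For $L=2$ the example gives strictly stable states that are almost orthogonal to every pattern.
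\end{remark}

\begin{remark}[One layer]\label{rem:gay}
For a single layer with weights $e^{\beta Nm_\mu}$, the same summation shows that a stable state satisfies $\sum_\mu w_\mu(m_\mu-\tanh\beta)\ge0$. Theorem~1.7 of~\cite{Gay} asserts the stability of finite mixtures for every $\beta>0$. As we read it, it needs a restriction on $\beta$, since the three-pattern mixture has overlaps $\frac12<\tanh1$. Nothing below uses that theorem.
\end{remark}

\section{Three or more layers: an exponential threshold}\label{sec:wide}

Let $r_L^*$ be the positive solution of $r=\tanh(2(L-1)r)$, which is the noise saddle of~\cite{ABLL}. Define
\begin{equation}
\alpha_L=L\,I(r_L),\qquad\bar\alpha_L=L\,I(r_L^*).
\end{equation}

\begin{theorem}\label{thm:wide}
Let $L\ge3$, let the patterns be random, and let $N^{-1}\log P\to\alpha\ge0$.
\begin{enumerate}
\item[(i)] If $\alpha<\alpha_L$, then w.h.p.\ there is no spurious state.
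\item[(ii)] If $\alpha_L<\alpha<\bar\alpha_L$, then w.h.p.\ there are $2^{LN-o(N)}$ strictly stable spurious states.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{c|cccc}
\toprule
$L$ & $d_L$ & $\alpha_L$ & $\bar\alpha_L$ & $\rho_L$\\
\midrule
2 & $1/2$ & 0 & 1.1806 & 1.3470\\
3 & 0.02125 & 1.7709 & 2.0703 & 2.0784\\
4 & 0.00255 & 2.7015 & 2.7723 & 2.7726\\
5 & 0.00034 & 3.4506 & 3.4657 & 3.4657\\
\bottomrule
\end{tabular}
\caption{The radius $d_L$, the onset $\alpha_L$, the upper end $\bar\alpha_L$ of the range in which we count spurious states, and the storage rate $\rho_L$ of~\cite{ABLL}.}
\label{tab}
\end{table}

\paragraph{No chimeras}
A state whose layers are all stored patterns is not null. Below $\alpha_L$ it is therefore stable only if it is a memory. Since $\alpha_L>\log2$ (Table~\ref{tab}), this covers loads at which each layer stores all $2^N$ vectors, so that \emph{every} state other than a memory is a chimera.

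\paragraph{Why the threshold is exact}
At load $\alpha_L$ the balls of Theorem~\ref{thm:max} begin to cover the cube. That fact alone does not prove~(i). The balls intersect at much lower loads, and as $\alpha\uparrow\alpha_L$ some states lie in arbitrarily many of them. A finite cluster of patterns might then hold a spurious state in place. The freedom to position such a cluster is worth an entropy $\log2$ per neuron. We show in \ref{app:wide} that stability costs more than $\log2$ per neuron, whatever the size of the cluster and the weights of its members. Part~(ii) is proved in \ref{app:many}.

\section{Two layers: a stretched-exponential threshold}\label{sec:two}

Since $\alpha_2=0$, the two-layer onset must be sought on a finer scale. Put
\[
\ell_N=(N^2\log N)^{1/3}.
\]

\begin{theorem}\label{thm:two}
Let $L=2$ and let the patterns be random.
\begin{enumerate}
\item[(i)] There is $c>0$ such that, if $\log P\le c\,\ell_N$, then w.h.p.\ there is no spurious state.
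\item[(ii)] For every $\varepsilon>0$ there is $C$ such that, if $C\ell_N\le\log P\le N$, then w.h.p.\ there are at least $4^{(1-\varepsilon)N}$ strictly stable spurious states.
\end{enumerate}
\end{theorem}

\paragraph{Where the scale comes from}
The following count is only a guide to the proof. The patterns closest to a typical state have overlap $m\approx\sqrt{\log P/N}$ in both layers. Suppose $k$ of them are tied slightly above that level. By~\eqref{eq:G}, their average vote at each site must exceed $\tanh m$. The vote has mean $m$ and fluctuates by $k^{-1/2}$, while $m-\tanh m\approx m^3/3$. So we need $k\gtrsim m^{-6}$. Each tied pattern costs a power of $N$ in probability, so the $4^N$ states can pay for $k\lesssim N/\log N$. The two conditions meet at $\log P\asymp\ell_N$.

\ref{app:many} turns this count into a proof of~(ii). For~(i) we must exclude every other way of building a minimum. Write
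\[
q_\mu=m_\mu^1m_\mu^2,\qquad q_{\max}=\max_\mu q_\mu,\qquad R=\max\bigl(\|A^1\|,\|A^2\|\bigr),
\]
where $A^a=(A_\mu^a)_{\mu\le P}$. Thus $R$ is the scale of the site-to-site fluctuations in~\eqref{eq:G}, and $R>0$ at every non-null state. The following three propositions concern two layers and random patterns.

\begin{proposition}[The mean margin is small]\label{prop:mean}
For every $\varepsilon\in(0,1)$ there is $c>0$ such that, if $\log P\le c\,\ell_N$, then w.h.p.\ every state with $q_{\max}\le\varepsilon/24$ has $\Delta\le\varepsilon R$.
\end{proposition}

\begin{proposition}[A small mean margin forces a large overlap]\label{prop:flat}
There is $\varepsilon_0\in(0,1)$ such that, if $\log P\le N^{3/4}$, then w.h.p.\ every non-null stable state with $\Delta\le\varepsilon_0R$ has $q_{\max}\ge1/8$.
\end{proposition}

\begin{proposition}[No finite mixtures]\label{prop:mix}
Fix $q_*>0$. If $\log P\le N^{3/4}$, then w.h.p.\ every stable state with $q_{\max}\ge q_*$ is a memory.
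\end{proposition}

They are proved in \ref{app:mean} and \ref{app:flat}.

\begin{proof}[Proof of Theorem~\ref{thm:two}(i)]
Take $\varepsilon=\varepsilon_0$. By Propositions~\ref{prop:mean} and~\ref{prop:flat}, no non-null stable state has $q_{\max}\le\varepsilon_0/24$. Now apply Proposition~\ref{prop:mix} with $q_*=\varepsilon_0/24$.
\end{proof}

\section{Discussion}

\paragraph{What the third layer buys}
Measured by storage, going from two layers to three raises a rate from $1.35$ to $2.08$. Measured by the absence of false memories, it raises the admissible load from $\exp(N^{2/3+o(1)})$ to about $e^{1.77N}$. Further layers close the remaining gap quickly, since $L\log2-\alpha_L\sim L(2L-1)e^{-2(L-1)}$.

\paragraph{Structured data}
Theorem~\ref{thm:max} needs neither independence nor large $N$. For $L=3$ and $N=128$, the size of the receptor experiments in~\cite{ABLL}, every non-null stable state is within $8$ of $384$ bits of a memory. With five layers of that size it is a memory exactly. A freely evolving network with $L\ge3$ therefore cannot form an attractor at a prototype that is far from all its stored examples.

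\paragraph{Limitations and outlook}
Our results concern single flips of the exact energy~\eqref{eq:H}, with all layers free. They do not cover clamped layers, positive temperature, or the simultaneous cavity update simulated in~\cite{ABLL}. They do not say which memory a given cue reaches, or how large the basins of spurious states are. We have not counted spurious states above $\bar\alpha_L$. For two layers we have found the order of the threshold, but not its constant.

\appendix

\section{No spurious states below $\alpha_L$}\label{app:wide}

\subsection*{An anti-concentration lemma}

The next lemma is in the spirit of the Erd\H os--Littlewood--Offord inequality~\cite{Erd}. What matters is that the constant is below $\frac12$.

\begin{lemma}\label{lem:anti}
Let $\omega\le1/40$, let $v_1,\dots,v_k\in(0,\omega]$ sum to one, and let $U_\mu\ge1.9\,kv_\mu$. Let $Y=\sum_\mu U_\mu\chi_\mu$, where the $\chi_\mu\in\{0,1\}$ are independent with $\P(\chi_\mu=1)=\omega/(1+\omega)$. Then $\E[e^{Y-T};Y\le T]<\frac12$ for every $T\in\mathbb R$.
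\end{lemma}

\begin{proof}
Coefficient by coefficient in $z$,
\[
\frac{1+\omega z}{1+\omega}\le\frac{e^{v}(1+\omega-v)}{1+\omega}\cdot e^{v(z-1)}\cdot\frac{1+(\omega-v)z}{1+\omega-v}\qquad(0<v\le\omega).
\]
The first factor is at most $e^{v\omega}$, and the other two are probability generating functions. Apply this with $v=v_\mu$ to each $\chi_\mu$. The law of $Y$ is then at most $e^\omega$ times the law of $S_J+Y'$. Here $(S_j)$ is a random walk from $0$ whose step equals $U_\mu$ with probability $v_\mu$, the index $J$ is Poisson with mean one, and $Y'$, $J$ and the walk are independent.

Since $\P(J=j)\le e^{-1}$, it suffices to bound $e^{\omega-1}\sum_j\E[e^{S_j-T};S_j\le T]$ uniformly in $T$. By the Markov property at the first visit, the walk makes on average no more visits to $[T-h,T]$ than to $[0,h]$. Hence
\[
\sum_j\E[e^{S_j-T};S_j\le T]=\int_0^\infty e^{-h}\sum_j\P(T-h\le S_j\le T)\,dh\le\sum_j\E e^{-S_j}=\frac1{1-\E e^{-S_1}} .
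\]
Finally $\E e^{-S_1}\le\sum_\mu v_\mu e^{-1.9kv_\mu}\le1/(1.9e)$. The resulting bound is $e^\omega/(e-1/1.9)<0.47$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:wide}(i)}

Increase $\alpha$ slightly, so that $P\le e^{\alpha N}$ and still $\alpha<\alpha_L$. Choose $r_0\in(0,r_L)$ with $LI(r_0)>\alpha$.

\paragraph{Two typical events}
Let $n_{\bm\sigma}(t)$ be the number of patterns with $|\bar m_\mu|\ge t$. It is binomial with mean at most $2Pe^{-LNI(t)}$, so
\begin{equation}\label{eq:count}
\P\bigl(n_{\bm\sigma}(t)\ge n\bigr)\le\bigl(2ePe^{-LNI(t)}/n\bigr)^n .
\end{equation}
Take a union bound over $\bm\sigma$ and the $O(N)$ attainable $t$. W.h.p., for all of them, $n_{\bm\sigma}(r_0)\le k_0$ for a constant $k_0$, and $n_{\bm\sigma}(t)\le LN+2e^2Pe^{-LNI(t)}$. The function $\binom L2t^2-LI(t)$ is maximal at $t=r_L$. Therefore, for every $\bm\sigma$,
\begin{equation}\label{eq:far}
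\sum_{\mu:\,|\bar m_\mu|<r_0}w_\mu\le CN^2\Bigl(e^{N\binom L2r_0^2}+e^{N(\alpha-\alpha_L)+N\binom L2r_L^2}\Bigr)=o\Bigl(e^{N\binom L2r_L^2}\Bigr).
\end{equation}

Next take a state and $k\le k_0$ patterns with distinct indices, each possibly reversed. Let $\nu^a$ be the empirical law on $\{\pm1\}^k$ of the $N$ columns $(x_{\mu i}^a)_\mu$. Given laws occur with probability at most $\exp(-N\sum_a\KL(\nu^a\|\mathrm{unif}))$, where $\KL$ is relative entropy. There are polynomially many possible laws and at most $2^{LN}(2P)^k$ choices of state and patterns. So w.h.p., for all these choices,
\begin{equation}\label{eq:types}
\sum_a\KL(\nu^a\|\mathrm{unif})\le k\alpha+L\log2+N^{-1/2}.
\end{equation}

\paragraph{Passage to the limit}
Suppose that for infinitely many $N$ some dataset with these properties has a spurious state. We derive a contradiction.

By Theorem~\ref{thm:max}, $Z\ge e^{N\binom L2r_L^2}$. By~\eqref{eq:far}, at most $k_0$ patterns carry all but $o(Z)$ of the weight. Pass to a subsequence, relabel, and reverse patterns where necessary, which leaves the energy unchanged. We may assume that $w_\mu/Z\to v_\mu>0$ for $\mu\le k$, that $\sum_{\mu\le k}v_\mu=1$, that $\bar m_\mu>0$, and that the overlaps and the laws $\nu^a$ converge. We use the same symbols for the limits.

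The $k$ weights are comparable, so $Q(\bm m_\mu)=\binom L2s^2$ for one common $s\ge r_L$. In particular $\bar m_\mu\ge s$. Put
\[
\theta=(L-1)r_L\ge1.9,\qquad\omega=e^{-2\theta}<1/40,\qquad S=\sinh(2L-2).
\]
At finite $N$ the state differs from $\bm\xi^\mu$. So it disagrees with $\bm\xi^\mu$ at some site of a layer $a$ in which $m_\mu^a$ is smallest. There $F_\mu^a\ge(L-1)\bar m_\mu$, and stability against that flip gives $w_\mu e^{2F_\mu^a}\le Z$. Hence $v_\mu\le\omega$.

Define
\[
g^a(x)=\sum_{\mu\le k}v_\mu\sinh(2F_\mu^a)\,(x_\mu-\tanh F_\mu^a),\qquad x\in\{\pm1\}^k .
\]
By stability and~\eqref{eq:G}, $g^a\ge0$ on the support of $\nu^a$. By Lemma~\ref{lem:Gamma},
\begin{equation}\label{eq:slack}
\sum_a\E_{\nu^a}g^a=\sum_\mu v_\mu\Gamma(\bm m_\mu)\le LS\,(s-r_L).
\end{equation}

\paragraph{The entropy cost of stability}
Let $\pi$ be the product law on $\{\pm1\}^k$ with mean $r_L=\tanh\theta$ in each coordinate. Then
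\[
\KL(\nu^a\|\mathrm{unif})=\KL(\nu^a\|\pi)+kI(r_L)+\theta\sum_\mu(m_\mu^a-r_L).
\]
Sum over $a$, and use $\bar m_\mu\ge s$, then~\eqref{eq:slack}, then the Gibbs variational inequality:
\begin{align*}
\sum_a\KL(\nu^a\|\mathrm{unif})&\ge k\alpha_L+\sum_a\Bigl[\KL(\nu^a\|\pi)+\frac{\theta k}{S}\,\E_{\nu^a}g^a\Bigr]\\
&\ge k\alpha_L-\sum_a\log\E_\pi\bigl[e^{-\theta kg^a/S};\,g^a\ge0\bigr].
\end{align*}
With $x_\mu=1-2\chi_\mu$ we have $\theta kg^a/S=T-\sum_\mu U_\mu\chi_\mu$ for a constant $T$, where $U_\mu=2\theta kv_\mu\sinh(2F_\mu^a)/S$. Now $F_\mu^a\ge Lr_L-1\ge L-1.14$, so $\sinh2F_\mu^a\ge S/2$ and $U_\mu\ge1.9kv_\mu$. Lemma~\ref{lem:anti} applies in each layer and yields
\[
\sum_a\KL(\nu^a\|\mathrm{unif})\ge k\alpha_L+L\log2 .
\]
Since $\alpha<\alpha_L$, this contradicts~\eqref{eq:types}.\qed

\section{Construction of spurious states}\label{app:many}

We prove Theorems~\ref{thm:wide}(ii) and~\ref{thm:two}(ii) together. Fix a small $\delta>0$ and put $k=\lfloor\delta N/\log N\rfloor$. Let $m$ be the smallest positive attainable single-layer overlap with $LNI(m)\ge\log P+3\log N$, and let $\eta=m-\tanh((L-1)m)$. For large $N$,
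\begin{equation}\label{eq:param}
N^{-1/6}\le m\le r_L^*,\qquad\eta>0,\qquad k\eta^2\ge128/\delta .
\end{equation}
For $L\ge3$ this holds because $m$ tends to a limit in $(r_L,r_L^*)$. For $L=2$ use $\bar\alpha_2>1$, $\eta\ge m^3/5$ and $m^2\ge I(m)\ge C\ell_N/(2N)$. These give $k\eta^2\ge\delta C^3/400$, so it suffices to take the constant $C$ of the theorem large.

The \emph{shell} of $\bm\sigma$ is the set of vectors having overlap exactly $m$ with $\bm\sigma$ in every layer. Its probability $\varrho$ satisfies $N^{-L-4}\le P\varrho\le N^{-3}$.

\paragraph{Step 1: all votes can be large}
Consider a $k\times N$ sign matrix with independent rows, each uniform among the vectors of mean $m$. Let $p(t)$ be the probability that all column sums are at least $t$. We claim that
\[
p(t_1)\ge e^{-3\delta N}\qquad\text{for }t_1=k(m-\eta/4).
\]

Let $\mathcal A$ be the event that all column sums are at least $t_1$. First take independent entries of mean $m-\eta/8$. By Chebyshev's inequality, all column sums lie in $[t_1,km]$ with probability at least $(1-64/(k\eta^2))^N\ge e^{-\delta N}$. Given its total sum the matrix is uniform, and the conditional probability of $\mathcal A$ increases with the total. So $\mathcal A$ contains a fraction at least $e^{-\delta N}$ of the matrices with total $kNm$.

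Among these matrices of $\mathcal A$, the constant vector is a most frequent vector of row sums. To see this, fix the column sums and all rows but two. The number of completions with prescribed sums of those two rows is a binomial coefficient, which does not decrease when the two sums are brought closer together. There are at most $(N+1)^k\le e^{2\delta N}$ vectors of row sums, and the claim follows.

Put $\Lambda=4N/(k\eta)=O(\sqrt{N\log N})$. Choose $t\in\{t_1,t_1-1,\dots\}$ to maximise $e^{\Lambda t}p(t)$. Since $p(t_1)\ge e^{-N}$, we have
\begin{equation}\label{eq:t}
t\ge k(m-\eta/2),\qquad p(t)\ge e^{-3\delta N},\qquad p(t-j)\le e^{\Lambda j}p(t)\quad(j=0,1,\dots).
\end{equation}

\paragraph{Step 2: a second moment}
Say that a set $J$ of $k$ indices \emph{supports} $\bm\sigma$ if its patterns lie in the shell of $\bm\sigma$ and $\sum_{\mu\in J}x_{\mu i}^a\ge t$ for all $i,a$. Let $X_{\bm\sigma}$ count such sets, and let $X=\sum_{\bm\sigma}X_{\bm\sigma}$. Then
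\[
\E X_{\bm\sigma}=\binom Pk\varrho^kp(t)^L\ge e^{-(4L+5)\delta N},\qquad\E X_{\bm\sigma}^2\le(1+3\varrho)^P\le2 .
\]
The second bound uses $X_{\bm\sigma}\le2^n$, where $n$ is the number of patterns in the shell.

The pairs $\bm\sigma,\bm\sigma'$ whose first layers have mutual overlap above $\frac12$ form a fraction at most $e^{-N/8}$ of all pairs. For small $\delta$ they contribute $o((\E X)^2)$ to $\E X^2$.

For any other pair, let $\varrho_2$ be the probability of the intersection of the two shells. Then $\varrho_2/\varrho\le(N+1)e^{-Nm^2/8}$. Indeed, draw the first layer with independent entries of mean $m\sigma_i^1$. It has overlap exactly $m$ with $\bm\sigma$ with probability at least $1/(N+1)$. By Hoeffding's inequality it has overlap $m$ with $\bm\sigma'$ with probability at most $e^{-Nm^2/8}$.

If $|J\cap J'|=j$, the probability that $J$ supports $\bm\sigma$ and $J'$ supports $\bm\sigma'$ is at most $\varrho_2^j\varrho^{2(k-j)}p(t-2j)^{2L}$. This is because the unshared rows must have column sums at least $t-j$, and appending $j$ fresh rows lowers these sums by at most $j$. By~\eqref{eq:t} and $Nm^2\ge N^{2/3}$,
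\[
\frac{\E X_{\bm\sigma}X_{\bm\sigma'}}{(\E X_{\bm\sigma})^2}\le\sum_{j=0}^k\Bigl(\frac{k^2e^{4L\Lambda}\varrho_2}{P\varrho^2}\Bigr)^j=1+o(1).
\]
Hence $X/\E X\to1$ in probability.

\paragraph{Step 3: the other patterns}
Condition on $J$ supporting $\bm\sigma$, and put $w=e^{N\binom L2m^2}$. By~\eqref{eq:G}, \eqref{eq:param} and~\eqref{eq:t}, the patterns of $J$ contribute at least $wmk\eta\ge wm\sqrt k>w$ to every margin.

With probability $1-O(N^{-3})$, every $\mu\notin J$ has $|\bar m_\mu(\bm\sigma)|<m$. On that event, its contribution to the margin against a neighbour $\bm\sigma'$ equals
\[
g_\mu=\bigl(w_\mu(\bm\sigma)-w_\mu(\bm\sigma')\bigr)\,\mathbf 1\bigl\{\min(|\bar m_\mu(\bm\sigma)|,|\bar m_\mu(\bm\sigma')|)<m\bigr\}.
\]
The variables $g_\mu$ are independent. They are symmetric, because reversing the relevant bit of $\bm\xi^\mu$ exchanges the roles of $\bm\sigma$ and $\bm\sigma'$. Also $|g_\mu|\le Cw_\mu(\bm\sigma)\mathbf 1\{|\bar m_\mu(\bm\sigma)|\le m\}$. The function $L(L-1)r^2-LI(r)$ increases on $[0,r_L^*]$, so
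\[
P\,\E g_\mu^2\le CNPe^{-LNI(m)}w^2\le CN^{-2}w^2 .
\]
By Chebyshev's inequality, with probability $1-O(1/N)$ we have $|\sum_{\mu\notin J}g_\mu|<w$ for all $LN$ neighbours.

When both events hold, $\bm\sigma$ is strictly stable, it is not a memory, and $J$ is its only supporting set. By Markov's inequality, w.h.p.\ only $o(\E X)$ supporting pairs $(\bm\sigma,J)$ fail these events. So w.h.p.\ there are at least $\frac12\,2^{LN}e^{-(4L+5)\delta N}$ strictly stable spurious states. As $\delta$ can be arbitrarily small, both statements follow.\qed

\section{Two layers: the mean margin}\label{app:mean}

For one pattern write $q=m^1m^2$, $y=(m^1-m^2)/2$, $w=e^{Nq}$ and $B=w\sqrt{q_+}$. Thus $q=\bar m^2-y^2$.

\subsection*{Deterministic bounds}

Inequality~\eqref{eq:Gamma} gives $\Gamma\le4\cosh(2\bar m)(\bar m^4/3-y^2)$. If the right side is positive, then $\bar m^2<3q/2$. Hence
\begin{equation}\label{eq:G2}
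\Gamma\le12q_+^2,\qquad\Gamma\le4q\ \text{ if }q\le0,\qquad|\Gamma|\le C(y^2+q^2).
\end{equation}
For the last bound, write $\Gamma=-2y(\sinh2m^1-\sinh2m^2)+\sum_a\sinh(2m^a)(m^a-\tanh m^a)$ and use $\sum_a(m^a)^4\le16y^2+2q^2$.

Let $\bm B=(B_\mu)_{\mu\le P}$. We have $4B_\mu^2\le|A_\mu^1A_\mu^2|$ and $wq_+^2=B^2q_+e^{-Nq}\le B^2/N$. So
\begin{equation}\label{eq:B}
\|\bm B\|\le R/2,\qquad\sum_\mu w_\mu\Gamma(\bm m_\mu)_+\le12\|\bm B\|^2/N .
\end{equation}

\subsection*{One random pattern}

Let $\Phi(t)=2I(\sqrt t)$ and $p_t=(Nt)^{-1/2}e^{-N\Phi(t)}$. For small $t$ we have $1\le\Phi'(t)\le3/2$.

\begin{lemma}\label{lem:one}
Fix a state. Let $\tau\le N^{-1/4}$, and suppose that $N$ and $u=N\tau$ are sufficiently large. Then
\begin{enumerate}
\item[(a)] $\P(t\le q\le t+1/N)\le Ce^{-N(t-\tau)}p_\tau$ for $\tau\le t\le N^{-1/4}$;
\item[(b)] $\E[w^2\Gamma^2;q\le\tau]\le Ce^{2u}(N^{-2}+\tau^4)p_\tau$;
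\item[(c)] $\E[w\Gamma;q\le\tau]\le-c\,e^u\tau p_\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Stirling's formula, an attainable point $\bm m\in[-\frac12,\frac12]^2$ has probability within constant factors of $N^{-1}e^{-N(I(m^1)+I(m^2))}$. For such a point with $q\ge0$, the power series of $I$ gives
\begin{equation}\label{eq:I}
2y^2\le I(m^1)+I(m^2)-\Phi(q)=\sum_{j\ge1}\frac{((m^1)^j-(m^2)^j)^2}{2j(2j-1)}\le Cy^2 .
\end{equation}
Points outside the square have total probability at most $4e^{-N/8}$, which is negligible here. For $1/N\le t\le N^{-1/4}$ and each $y\in\mathbb Z/N$, at most $Ct^{-1/2}$ values of $\bar m$ give $t\le q\le t+1/N$. Summing over $y$,
\begin{equation}\label{eq:window}
\E\bigl[1+N^2y^4;\ t\le q\le t+1/N\bigr]\le Cp_t .
\end{equation}
This gives~(a).

For~(b), use $\Gamma^2\le C(y^4+q^4)$ and apply~\eqref{eq:window} at the points $t=\tau-j/N\ge1/N$. There $e^{2Nt}p_t\le\sqrt{1+j}\,e^{-j/2}e^{2u}p_\tau$, which is summable in $j$. The region $q<2/N$ contributes at most $C\,\E[y^4+q^4]\le CN^{-2}$, and $e^{2u}p_\tau\ge1$.

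For~(c), regard $w$ and $q$ as functions of the uniform vector $x\in\{\pm1\}^{2N}$. Then $w\Gamma=N^{-1}\sum_{x'\sim x}(w(x)-w(x'))$, the sum running over the neighbours of $x$. Edges inside $\{q\le\tau\}$ cancel, so
\[
-\E[w\Gamma;q\le\tau]=\frac1N\,\E\sum_{x'\sim x}\bigl(w(x)-w(x')\bigr)\mathbf 1\{q(x')\le\tau<q(x)\}.
\]
All terms are non-negative, and we keep only some of them. For each of the at least $\sqrt N/3$ attainable second-layer overlaps in $[\sqrt\tau,\sqrt\tau+N^{-1/2}]$, take the least first-layer overlap for which $q>\tau$. This point has $|y|\le CN^{-1/2}$ and $q\le\tau+2/N$. By~\eqref{eq:I} its probability is at least $cN^{-1}e^{-N\Phi(\tau)}$. At such a point at least $N/2$ flips in the first layer cross the boundary, and each lowers $w$ by at least $e^u\sqrt\tau$. The total is at least $cN^{-1/2}e^{-N\Phi(\tau)}e^u\sqrt\tau=c\,e^u\tau p_\tau$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:mean}}

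Constants may now depend on $\varepsilon$. Put $K=(36/\varepsilon)^2$ and $q_0=(\log N/(8KN))^{1/3}$. We assume $\log P\le Nq_0/4$, which has the required form $\log P\le c\,\ell_N$. Let $Y=w\Gamma\,\mathbf 1\{q\le q_0\}$.

\paragraph{An exponential moment}
We use the standard device for self-normalised sums~\cite{PKL}. We claim that for large $N$, every $D\ge\sqrt N$ and $\lambda=6N/(\varepsilon D)$,
\begin{equation}\label{eq:mgf}
\E\exp\bigl(\lambda Y-NB^2/D^2\bigr)\le1 .
\end{equation}
Let $\tau=u/N$ be the largest number in $(0,q_0]$ for which $\zeta:=\sqrt u\,e^u/D\le1$. Then $u\to\infty$ uniformly in $D$, and $\zeta=1$ unless $\tau=q_0$. The function $u^3/\log u$ increases for $u\ge2$, and $Nq_0\ge\sqrt N$. Therefore
\begin{equation}\label{eq:log}
KN\tau^3\le KNq_0^3\,\frac{\log u}{\log(Nq_0)}\le\tfrac14\log u .
\end{equation}
We bound the expectation of $\exp(\lambda Y-NB^2/D^2)-1$ on three regions.

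On $\{q\le\tau\}$, \eqref{eq:G2} gives $\lambda Y\le12\lambda e^u\tau^2\le2\sqrt{KN\tau^3}\le\sqrt{\log u}$. So $e^{\lambda Y}-1\le\lambda Y+e^{\sqrt{\log u}}\lambda^2Y^2$. By Lemma~\ref{lem:one}(b,c), this region contributes at most
\[
\Bigl(-c\,\zeta\sqrt u+C\zeta^2e^{\sqrt{\log u}}\,(u^{-1}+N\tau^3)\Bigr)p_\tau .
\]

The region $\{\tau<q\le q_0\}$ is empty unless $\zeta=1$. On it,
\[
\lambda Y\le12\lambda Bq^{3/2}=2\sqrt{KNq^3}\,\frac{\sqrt NB}{D}\le KNq^3+\frac{NB^2}{D^2}.
\]
There $KNq^3$ grows by $o(1)$ when $q$ grows by $1/N$. By Lemma~\ref{lem:one}(a) and~\eqref{eq:log}, the region contributes at most $C\zeta u^{1/4}p_\tau$.

On $\{q>q_0\}$ the contribution is non-positive. For large $u$ the term $-c\,\zeta\sqrt u\,p_\tau$ dominates the others, which proves~\eqref{eq:mgf}.

\paragraph{Small overlaps}
By independence and Markov's inequality, for a fixed state,
\[
\P\Bigl(\sum_\mu Y_\mu>\varepsilon D/2,\ \|\bm B\|\le D\Bigr)\le e^{-3N+N}=e^{-2N}.
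\]
Take a union bound over the $4^N$ states and the $O(N)$ powers of two $D\in[\sqrt N,2\sqrt Pe^N]$. W.h.p., every state with $\|\bm B\|\ge\sqrt N$ has $\sum_\mu Y_\mu\le\varepsilon\|\bm B\|$. When $\|\bm B\|<\sqrt N$ the same inequality follows from~\eqref{eq:B}.

\paragraph{Larger overlaps}
Each value of $\bm m$ has probability at most $e^{-Nq}$. So $\E[e^{Nq/2};q>q_0]\le(N+1)^2e^{-Nq_0/2}=o(1/P)$. By Markov's inequality, $\sum_{q_\mu>q_0}q_\mu>4$ has probability at most $2e^{-2N}$. W.h.p.\ this happens at no state. Then, if $q_{\max}\le\varepsilon/24$,
\[
\sum_{q_\mu>q_0}w_\mu\Gamma(\bm m_\mu)\le12\|\bm B\|\Bigl(\sum_{q_\mu>q_0}q_\mu^3\Bigr)^{1/2}\le\varepsilon\|\bm B\|.
\]
Altogether $\Delta\le2\varepsilon\|\bm B\|\le\varepsilon R$.\qed

\section{Two layers: fluctuations of the margins and finite mixtures}\label{app:flat}

Throughout, $\log P\le N^{3/4}$. By Hoeffding's inequality and a union bound, the following holds w.h.p.\ for each fixed $M$.
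\begin{quote}
(U) For every set $H$ of at most $M$ patterns and each layer $a$, every vector of $\{\pm1\}^H$ occurs among the columns $(\xi_i^{\mu,a})_{\mu\in H}$ with frequency within $N^{-1/10}$ of $2^{-|H|}$.
\end{quote}

\subsection*{Proof of Proposition~\ref{prop:flat}}

We choose a small absolute constant $\delta$, then a large integer $M$, and put $\varepsilon_0=\min\{\delta,1/(64\sqrt M)\}$.

Fix a state and a layer $a$. If $A^a\ne0$, set $\beta_\mu=A_\mu^a/\|A^a\|$ and $g_i=G_i^a/\|A^a\|$. Let the \emph{head} $H$ consist of the $\min(M,P)$ indices with the largest $|\beta_\mu|$, with ties broken by index. Let the \emph{tail} $T$ be the rest. Then $|\beta_\mu|\le M^{-1/2}$ on $T$. The coefficients $\beta_\mu$ and the sets $H,T$ depend only on the overlaps. We first show that the following two statements fail with probability $O(e^{-2N})$:
\begin{gather}
\frac1N\sum_i\Bigl|\sum_{\mu\in T}\beta_\mu(x_{\mu i}^a-m_\mu^a)\Bigr|\le5\|\beta_T\|,\label{eq:tail1}\\
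\|\beta_T\|\ge\delta\quad\Longrightarrow\quad\frac1N\sum_i|g_i|\ge\frac1{32\sqrt M}.\label{eq:tail2}
\end{gather}
W.h.p.\ they then hold for all states and both layers.

\paragraph{Proof of~\eqref{eq:tail1}}
Condition on all overlaps. The rows $(x_{\mu i}^a)_i$ are independent and uniform given their means. Hoeffding's inequality for sampling without replacement~\cite{Hoe} states that
\[
\E\exp\Bigl(\lambda\sum_{i\in V}(x_{\mu i}^a-m_\mu^a)\Bigr)\le e^{\lambda^2|V|/2}
\]
for every set $V$ of sites and every real $\lambda$. The inner sums in~\eqref{eq:tail1} add up to zero. So if~\eqref{eq:tail1} fails, their sum over some $V$ exceeds $\frac52N\|\beta_T\|$. This has probability at most $2^Ne^{-25N/8}\le e^{-2N}$.

\paragraph{Proof of~\eqref{eq:tail2}}
Pair the sites as $(2j-1,2j)$. Let $\chi_{\mu j}$ indicate that the two entries of row $\mu$ in pair $j$ differ. Unconditionally, a row has $\sum_j\chi_{\mu j}<N/8$ with probability at most $e^{-cN}$. Since $P=e^{o(N)}$, at most $k_1$ rows do so, for an absolute constant $k_1$, except with probability $e^{-2N}$.

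Put $V_j=\sum_{\mu\in T}\beta_\mu^2\chi_{\mu j}\le\|\beta_T\|^2$. If $\|\beta_T\|\ge\delta$ and $M\ge2k_1/\delta^2$, then
\[
\sum_jV_j\ge\frac N8\Bigl(\|\beta_T\|^2-\frac{k_1}M\Bigr)\ge\frac N{16}\|\beta_T\|^2 .
\]
So at least $N/32$ pairs have $V_j\ge\delta^2/16$.

Condition on the overlaps and on the unordered entries of every row in every pair. Then $(g_{2j-1}-g_{2j})/2=\sum_\mu\beta_\mu\chi_{\mu j}\epsilon_{\mu j}$, with independent uniform signs $\epsilon_{\mu j}$. Apply the Berry--Esseen theorem to the tail terms. For each of the pairs just found, $|g_{2j-1}-g_{2j}|\le2/\sqrt M$ has probability at most $C/(\delta\sqrt M)$, and the pairs are independent. The probability that this happens for at least $N/64$ of them is at most $2^N(C/(\delta\sqrt M))^{N/64}$, which is below $e^{-2N}$ for large $M$. Otherwise at least $N/64$ pairs have $|g_{2j-1}|+|g_{2j}|\ge2/\sqrt M$, and~\eqref{eq:tail2} follows.

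\paragraph{One pattern dominates}
Now take a non-null stable state with $\Delta\le\varepsilon_0R$, and a layer $a$ with $\|A^a\|=R$. All margins are non-negative, so $N^{-1}\sum_i|g_i|\le\varepsilon_0$. By~\eqref{eq:tail2}, $\|\beta_T\|<\delta$. By~\eqref{eq:tail1}, there is a number $\kappa$ with
\begin{equation}\label{eq:head}
\frac1N\sum_i\Bigl|\sigma_i^a\sum_{\mu\in H}\beta_\mu\xi_i^{\mu,a}-\kappa\Bigr|\le6\delta .
\end{equation}
Let $h,h'$ be independent copies of $\sum_{\mu\in H}\beta_\mu\epsilon_\mu$, with independent uniform signs $\epsilon_\mu$. By (U), $\E\bigl||h|-|\kappa|\bigr|\le7\delta$, and so $\E\bigl||h|-|h'|\bigr|\le14\delta$.

A linear form of nearly constant modulus has one dominant coefficient. This is the phenomenon of Friedgut, Kalai and Naor~\cite{FKN}, and the version we need follows from the Cauchy--Schwarz and Khintchine inequalities:
\[
4\Bigl(\|\beta_H\|^4-\sum_{\mu\in H}\beta_\mu^4\Bigr)=\E(h^2-h'^2)^2\le\bigl(\E\bigl||h|-|h'|\bigr|\bigr)^{1/2}\bigl(\E(|h|+|h'|)^7\bigr)^{1/2}\le C\sqrt\delta .
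\]
Here $C$ is absolute. So the largest coefficient, say $\beta_1$, satisfies $1-\beta_1^2\le C\sqrt\delta$. By (U) and~\eqref{eq:head},
\[
|\beta_1|\,(1-|m_1^a|)\le\frac1N\sum_i|\beta_1x_{1i}^a-\kappa|\le C\delta^{1/4}.
\]
For small $\delta$ we conclude that $|\beta_1|\ge\frac12$ and $|m_1^a|\ge\frac12$.

Let $b$ be the other layer. Then $|A_1^a|\ge R/2\ge|A_1^b|/2$, that is, $\sinh2|m_1^b|\ge\frac12\sinh2|m_1^a|$. Hence $|m_1^b|\ge\frac14$ and $|q_1|\ge\frac18$.

Suppose $q_1\le-\frac18$. Then $w_1\le1$ and $R\le2|A_1^a|\le8w_1$. By~\eqref{eq:G2} and~\eqref{eq:B}, $\Delta\le-w_1/2+3R^2/N<0$ for large $N$, contradicting stability. So $q_1\ge\frac18$.\qed

\subsection*{Proof of Proposition~\ref{prop:mix}}

By~\eqref{eq:count} and $q\le\bar m^2$, w.h.p.\ every state has at most $k_0$ patterns with $q_\mu\ge q_*/2$, for a constant $k_0$. Assume this and (U) with $M=k_0$. Suppose that for infinitely many $N$ there is a spurious state with $q_{\max}\ge q_*$.

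The remaining patterns weigh at most $Pe^{Nq_*/2}=o(Z)$. As in \ref{app:wide}, pass to a subsequence along which $k$ patterns have limiting weights $v_\mu>0$ summing to one, and limiting overlaps with $m_\mu^1m_\mu^2\ge q_*$. Put
\[
\beta_\mu^a=v_\mu\sinh2F_\mu^a,\qquad h^a(\epsilon)=\sum_{\mu\le k}\beta_\mu^a\epsilon_\mu,\qquad\kappa^a=\sum_{\mu\le k}\beta_\mu^a\tanh F_\mu^a>0 .
\]
Stability gives $\sigma_i^a\,h^a((\xi_i^{\mu,a})_{\mu\le k})\ge\kappa^a-o(1)$, uniformly in $i$. By (U) every column occurs, so $|h^a|\ge\kappa^a$ on all of $\{\pm1\}^k$. Moreover, for large $N$, each $\sigma_i^a$ is the sign of $h^a$ at column $i$. Hence $m_\mu^a=\E[\epsilon_\mu\sign h^a(\epsilon)]$ for uniform $\epsilon$.

If $k=1$ the state is a memory, contrary to assumption. Since $m_\mu^a\ne0$, the odd function $\sign h^a$ depends on all $k$ variables. This is impossible for $k=2$, so $k\ge3$. It also implies $|\beta_\mu^a|\ge\kappa^a$ for every $\mu$, because some flip of $\epsilon_\mu$ changes the sign of $h^a$. The quantity $\E|h^a|$ is even and convex in each coefficient. Therefore
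\[
\sum_\mu\beta_\mu^am_\mu^a=\E|h^a|\ge\kappa^a\,\E|\epsilon_1+\epsilon_2+\epsilon_3|=\tfrac32\kappa^a .
\]
Sum over the two layers, and use the rearrangement inequality and $|\tanh t|\ge|t|\tanh1$ for $|t|\le1$:
\[
\tfrac32(\kappa^1+\kappa^2)\le\sum_\mu v_\mu\bigl(m_\mu^1\sinh2m_\mu^2+m_\mu^2\sinh2m_\mu^1\bigr)\le\sum_{\mu,a}v_\mu m_\mu^a\sinh2m_\mu^a\le\frac{\kappa^1+\kappa^2}{\tanh1}.
\]
Since $1/\tanh1<1.32$, this is a contradiction.\qed

\end{document}
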